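# Strongly Stable Matchings with a Partially Ordered Master List and Matroid Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kamiyama showed that the many-to-many strongly stable matching problem with matroid constraints is solvable in polynomial time when the hospitals share a master list with ties. We ask which partial orders can replace this list, while the residents keep weak orders and arbitrary matroids. For each of four classes of hospital constraints, we give a complete answer by forbidden suborders. The problem is solvable in polynomial time on master orders that avoid them, and it is NP-hard for every fixed master order that contains one. For example, under ordinary hospital capacities, the condition is that at most one resident is tied with both members of any strictly ranked pair. In the classical hospitals/residents setting, the problem is NP-complete even for a master order given by three scores and a margin. In that setting, for interval orders, it is solvable in polynomial time when the overlap of ties is bounded by a constant, and it is W[1]-hard in this overlap.

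## KEYWORDS

Stable matching; Matroid; Master list; Partial order

## 1 INTRODUCTION

When the preferences in the model of Gale and Shapley [6] contain ties, stability can be defined in several ways [8]. Strong stability excludes a deviating pair in which one agent gains and the other does not lose. Super-stability also excludes a pair in which neither loses. Such matchings need not exist, so the task is to decide whether they do.

A master list is a ranking of the residents shared by all hospitals. For master lists with ties, polynomial-time algorithms are due to Irving, Manlove, and Scott [10] in the one-to-one case and O'Malley [18] in the many-to-one case. Kamiyama [11, 12] added matroid constraints, first on one side and then on both. He later removed the master list [14, 15], so the problem is now solved for two arbitrary matroids with weak orders.

All these results assume that ties are transitive. A ranking obtained from an examination loses this property when small differences of scores are ignored (see Kitahara and Okumura [17]). In the one-to-one case, strong stability is NP-complete with partial orders on both sides [9]. Cseh and Juhos [2] gave a polynomial-time algorithm when one side has weak orders and the other has partial orders, or even asymmetric relations. Kamiyama [13] studied intransitive preferences of residents together with a master list and matroids. Partially ordered master lists were used for a multidimensional roommates problem in [1].

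We ask for which partially ordered master lists the theorem of [12] survives. The residents have weak orders and arbitrary matroids, as in [12]. The answer is Table 1, whose orders are defined in Section 2.1.

**Table 1.**

| | Constraint on the hospitals | Forbidden suborders |
|---|---|---|
| I | one matroid on all edges | 2+1 |
| II | one matroid per hospital | 2+2, 2+1+1, fork+1, diamond+1 |
| III | capacities | 2+2, 2+1+1 |
| IV | unit capacities | none |

In each row, if the master order avoids the listed suborders, then we can find a minimum-weight strongly stable matching, or show that none exists, in polynomial time (Theorem 5.3). For every other fixed master order, deciding existence is NP-hard (Theorem 6.4). The existence problem in the tractable case of row I is the one solved in [12], and the one-to-one case of row IV is covered by [2]. To our knowledge, the remaining cases are new. We derive the hardness results from a dichotomy for arbitrary finite sets of hospital constraints (Theorem 6.2).

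We also study the classical setting, where hospitals have capacities and each resident wants one place. There the problem is NP-complete for a master order given by three scores and a margin. Hence the result of [2] does not extend to hospital capacities unless P = NP. For interval orders, we give an algorithm that is polynomial for each fixed overlap of ties, and we prove W[1]-hardness in this parameter (Theorems 7.2 and 7.4).

Two ideas are taken from [11, 12]: scanning the residents in master order, and describing optimal bases by direct sums of minors. Theorem 6.2 resembles Feder's result [3] on constraints that are not delta-matroids, although our proof is polyhedral.

## 2 PRELIMINARIES

Our model is that of [12], except for the master order. Let $G$ be a simple bipartite graph with residents $R$, hospitals $H$, and edges $E$. For $F\subseteq E$, let $F(v)$ be the set of edges of $F$ at the vertex $v$. Each resident $r$ has a loopless matroid $\mathbf P_r$ on $E(r)$ and a weak order $\succsim_r$ on $E(r)$. The hospitals have a loopless matroid $\mathbf Q$ on $E$. Matroids are given by independence oracles. A *matching* is an independent set $M$ of $\mathbf Q$ such that every $M(r)$ is independent in $\mathbf P_r$.

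In rows II–IV of Table 1, $\mathbf Q$ is a direct sum of matroids on the sets $E(h)$. In row III, the matroid of $h$ allows any set of at most $q_h$ edges. In row IV, $q_h=1$.

The *master order* is a strict partial order $\succ$ on $R$. Distinct incomparable elements are *tied*. We write $(r,h)\succ(s,p)$ if $r\succ s$. Let $M$ be a matching and $e=(r,h)\in E\setminus M$.

- $r$ *weakly* (resp., *strongly*) *prefers* $e$ if $M(r)+e$ is independent in $\mathbf P_r$, or $M(r)+e-f$ is independent for some $f\in M(r)$ with $e\succsim_r f$ (resp., $e\succ_r f$).
- $H$ *weakly* (resp., *strongly*) *prefers* $e$ if $M+e$ is independent in $\mathbf Q$, or $M+e-f$ is independent for some $f\in M$ with $f\not\succ e$ (resp., $e\succ f$).

The matching $M$ is *super-stable* if no edge outside $M$ is weakly preferred by both its resident and $H$. It is *strongly stable* if no edge outside $M$ is weakly preferred by both and strongly preferred by at least one.

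### 2.1 Notation

In a partially ordered set, define ${\uparrow}e:=\{f\mid f\succ e\}$. An *up-set* is a set that includes ${\uparrow}e$ whenever it contains $e$. Suborders are always induced. The following orders have no relations other than those shown and those implied by transitivity.

- **2+1:** $a\succ b$, and one more element.
- **2+1+1:** $a\succ b$, and two more elements.
- **2+2:** $a\succ b$ and $c\succ d$.
- **fork+1:** $a\succ y$, $b\succ y$, $c\succ y$, and one more element.
- **diamond+1:** $a\succ c\succ y$, $a\succ d\succ y$, and one more element.

The *overlap* of an order is the maximum, over pairs $a\succ b$, of the number of elements tied with both $a$ and $b$. It is zero if there is no such pair. Thus overlap zero means that there is no 2+1, i.e., the order is a weak order. Overlap at most one means that there is no 2+2 and no 2+1+1.

An order without 2+2 is an *interval order*. By [5], these are the orders representable by real intervals, where $u\succ v$ means that the interval of $u$ lies strictly to the left of that of $v$. Moreover, the maximal antichains can be listed as $K_1,\dots,K_m$ so that those containing $u$ are $K_{\alpha(u)},\dots,K_{\beta(u)}$, and $u\succ v$ if and only if $\beta(u)<\alpha(v)$. For $0\le i\le m$, define
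$$T_i:=\{u\mid\beta(u)\le i\},\quad Z_i:=\{u\mid\alpha(u)\le i<\beta(u)\},\quad L_i:=\{u\mid i<\alpha(u)\}.$$
Then $u\succ v$ if and only if $u\in T_i$ and $v\in L_i$ for some $i$. For $0<i<m$, maximality gives elements $a\in K_i\setminus K_{i+1}$ and $b\in K_{i+1}\setminus K_i$. We have $a\succ b$, and all of $Z_i$ is tied with both. Since $Z_0=Z_m=\emptyset$, every $|Z_i|$ is at most the overlap.

### 2.2 Example

Let residents $1,2,3,4$ have scores $2,0,1,1$, and ignore differences of at most one. The master order is 2+1+1. Suppose that all four weakly prefer, or are assigned to, a hospital of capacity two. Strong stability forces it to hold one of the up-sets
$$\{1,2\},\ \{1,3\},\ \{1,4\},\ \{3,4\}.$$
These are not the bases of a matroid. We will see that failures of this kind account for all the hard cases in Table 1.

## 3 MATROIDS

We use the terminology of [19]. We write $\mathrm{cl}$ for closure and $\mathrm C(e,B)$ for a fundamental circuit.

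**Lemma 3.1 (see [19, Section 3.1]).** *Let $\mathbf N$ be a matroid on $U$, and let $\emptyset=C_0\subseteq\dots\subseteq C_m=U$. A set $B\subseteq U$ is a base of $\bigoplus_{i=1}^m(\mathbf N|C_i)/C_{i-1}$ if and only if $B\cap C_i$ is a base of $\mathbf N|C_i$ for every $i$.*

We call this direct sum the *chain matroid*. Its independence oracle is computable in polynomial time from that of $\mathbf N$.

Let $\mathbf N$ be a matroid on a partially ordered set $U$, and let $Y\subseteq U$. Define $\mathcal B(\mathbf N,Y)$ as the family of bases $B$ satisfying the following conditions.

- **(B1)** There are no $e\in U\setminus B$ and $f\in\mathrm C(e,B)$ with $e\succ f$.
- **(B2)** $y\in\mathrm{cl}(B\cap{\uparrow}y)$ for every $y\in Y$.

Condition (B2) implies $B\cap Y=\emptyset$. For a direct sum, both conditions can be checked separately in each summand.

**Lemma 3.2.** *If a base $B$ satisfies (B1) and $f\in B$, then $f\notin\mathrm{cl}({\uparrow}f)$.*

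*Proof.* By (B1), every $e\succ f$ lies in $\mathrm{cl}(B-f)$, and this flat does not contain $f$. ∎

For a resident $r$ and $F\subseteq E(r)$, define, with closure taken in $\mathbf P_r$,
$$W_r(F):=\{e\in E(r)\mid e\notin\mathrm{cl}\{f\in F\mid f\succ_r e\}\},$$
$$S_r(F):=\{e\in E(r)\mid e\notin\mathrm{cl}\{f\in F\mid f\succsim_r e\}\}.$$
Then $S_r(F)\subseteq W_r(F)\setminus F$. Let $\mathbf P_r\langle F\rangle$ be the chain matroid of $\mathbf P_r|F$ for the sets $\{f\in F\mid f\succsim_r e\}$, where $e\in E(r)$.

**Lemma 3.3.** *Every base $B$ of $\mathbf P_r\langle F\rangle$ satisfies $W_r(B)=W_r(F)$ and $S_r(B)=S_r(F)$. Conversely, if $B\subseteq F$ is independent in $\mathbf P_r$ and $F\cap S_r(B)=\emptyset$, then $B$ is a base of $\mathbf P_r\langle F\rangle$.*

*Proof.* The sets whose closures define $W_r(F)$ and $S_r(F)$ belong to the chain, so Lemma 3.1 gives the first statement. In the second, each $e\in F$ is spanned by the edges of $B$ that are at least as good as $e$. Hence $B\cap C$ spans $C$ for every member $C$ of the chain. ∎

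## 4 PREPROCESSING AND SUPER-STABLE MATCHINGS

In this section, the master order and all matroids are arbitrary. Algorithm 1 runs in polynomial time. We show that it determines which edges the residents want in any strongly stable matching, without choosing a matching.

**Algorithm 1**

1. Set $X:=\emptyset$. List the residents so that $s$ precedes $r$ whenever $s\succ r$.
2. For each resident $r$ in this order, define $A_r:=\{e\in E(r)\mid e\notin\mathrm{cl}_{\mathbf Q}(X\cap{\uparrow}e)\}$, and then add $W_r(A_r)$ to $X$.
3. Output $X$, $A:=\bigcup_rA_r$, $Y:=\bigcup_rS_r(A_r)$, and $\mathbf P:=\bigoplus_r\mathbf P_r\langle A_r\rangle$.

The set $X\cap{\uparrow}e$ already has its final value when $e$ is examined. Since $Y\subseteq X\setminus A$, we have
$$y\in\mathrm{cl}_{\mathbf Q}(X\cap{\uparrow}y)\qquad\text{for every }y\in Y.\tag{1}$$
For a matching $M$, write $W(M):=\bigcup_rW_r(M(r))$ and $S(M):=\bigcup_rS_r(M(r))$.

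**Lemma 4.1.** *A matching $M$ is strongly stable if and only if $M\in\mathcal B(\mathbf Q|W(M),S(M))$.*

*Proof.* The set $W(M)$ consists of $M$ and the edges weakly preferred by their residents. The set $S(M)$ consists of the edges strongly preferred by their residents. Now $H$ strongly prefers no edge of $W(M)\setminus M$ exactly when $M$ spans $W(M)$ and satisfies (B1). It weakly prefers no edge of $S(M)$ exactly when (B2) holds. ∎

**Lemma 4.2.** *The strongly stable matchings are exactly the bases of $\mathbf P$ that belong to $\mathcal B(\mathbf Q|X,Y)$. Each of them satisfies $W(M)=X$ and $S(M)=Y$.*

*Proof.* By Lemma 3.3, every base $M$ of $\mathbf P$ satisfies $W_r(M(r))=X(r)$ and $S_r(M(r))=Y(r)$ for all $r$. In view of Lemma 4.1, it remains to show that every strongly stable matching $M$ is a base of $\mathbf P$.

We use induction along the list in Step 1. Suppose that $M(s)$ is a base of $\mathbf P_s\langle A_s\rangle$ for every $s\succ r$. Then $W(M)\cap{\uparrow}e=X\cap{\uparrow}e$ for every $e\in E(r)$. Lemmas 3.2 and 4.1 therefore give $M(r)\subseteq A_r$. By (B2), every $e\in S_r(M(r))$ is spanned in $\mathbf Q$ by $M\cap{\uparrow}e\subseteq X\cap{\uparrow}e$, so $e\notin A_r$. By Lemma 3.3, $M(r)$ is a base of $\mathbf P_r\langle A_r\rangle$. ∎

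As a by-product, super-stability needs no restriction on the master order.

**Theorem 4.3.** *The only possible super-stable matching is $A\cap X$. Hence the super-stable matching problem is solvable in polynomial time for arbitrary master orders.*

*Proof.* A super-stable matching $M$ is strongly stable, so $M\subseteq A\cap X$ and $W(M)=X$. An edge $e\in(A\cap X)\setminus M$ would be weakly preferred by its resident. It would also be weakly preferred by $H$, because $e\in A$ implies $e\notin\mathrm{cl}_{\mathbf Q}(M\cap{\uparrow}e)$. ∎

## 5 STRONGLY STABLE MATCHINGS

We now treat the tractable cases of Table 1.

**Algorithm 2**

1. Run Algorithm 1.
2. If $\mathcal B(\mathbf Q|X,Y)$ is empty, output **null**. Otherwise, construct a matroid $\mathbf Q'$ with this family of bases.
3. Extend $\mathbf P$ and $\mathbf Q'$ to $E$ by loops. Output a minimum-weight common base, or **null** if there is none.

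Step 3 is weighted matroid intersection [20, Chapter 41]. We have to justify Step 2. In the next two lemmas, $\mathbf N$ is a matroid on a partially ordered set $U$, and the notation of Section 2.1 refers to $U$.

**Lemma 5.1.** *Suppose that $U$ has overlap at most one, and define $C_i:=(T_i\cup Z_i)\cap\mathrm{cl}(T_i)$. The bases of $\mathbf N$ satisfying (B1) are exactly the bases of the chain matroid for $C_0,\dots,C_m$.*

*Proof.* The sets $C_i$ increase from $\emptyset$ to $U$. A base $B$ satisfies (B1) if and only if, for every $i$, the fundamental circuits of the elements of $T_i\setminus B$ avoid $L_i$. This is equivalent to
$$T_i\subseteq\mathrm{cl}(B\cap(T_i\cup Z_i)).\tag{2}$$
If $Z_i\subseteq\mathrm{cl}(T_i)$, then (2) says that $B\cap C_i$ spans $C_i$. Otherwise, $Z_i=\{v\}$, $v\notin\mathrm{cl}(T_i)$, and $C_i=T_i$. No circuit inside $T_i+v$ contains $v$, so (2) again says that $B\cap C_i$ spans $C_i$. Now apply Lemma 3.1. ∎

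**Lemma 5.2.** *Let $Y\subseteq U$ satisfy $y\in\mathrm{cl}({\uparrow}y)$ for all $y\in Y$. Suppose that one of the following holds.*

- *(a) $U$ has overlap at most one and contains neither fork+1 nor diamond+1.*
- *(b) $U$ has overlap at most one and $\mathbf N$ is uniform.*
- *(c) $\mathbf N$ has rank at most one.*

*Then $\mathcal B(\mathbf N,Y)$ is empty or is the family of bases of a matroid. In polynomial time, we can decide which holds and implement the independence oracle of this matroid.*

*Proof.* In case (c), we enumerate the bases. Any non-empty subfamily is the family of bases of a matroid.

In case (b), condition (B2) says that $B\subseteq{\uparrow}y$ for all $y\in Y$. So we restrict the chain matroid of Lemma 5.1 to the elements above all of $Y$. The family is empty exactly when this lowers the rank.

Consider case (a). Fix $y\in Y$ and put $i:=\alpha(y)-1$, so that ${\uparrow}y=T_i$. Let $B$ range over the bases of the chain matroid. If $C_i=T_i$, then $B\cap T_i$ spans $T_i$, and (B2) always holds for $y$. Otherwise, $Z_i=\{v\}$ and $C_i=T_i+v$. Let $k$ be the least index with $v\in C_k$, and define $D:=C_k\setminus C_{k-1}$.

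**Claim 1.** *We have $|D|\le3$, and $B\cap D$ determines whether (B2) holds for $y$.*

*Proof.* For $k\le j\le i$, we have $Z_j=\{v\}$ and $C_j=T_j+v$. Define $G_j:=T_j\setminus T_{j-1}$. This is a non-empty subset of the antichain $K_j$, and its elements are above $y$ and tied with $v$. The element $y$ is also tied with $v$, since both lie in $K_{i+1}$. As there is no fork+1, we get $|G_k|\le2$. Since $D\subseteq G_k+v$, it follows that $|D|\le3$.

Let $k<j\le i$. An element $c\in G_j$ is not in $Z_{j-1}=\{v\}$, so $\alpha(c)=j$. Thus $c$ is below every element of $G_k$. As there is no diamond+1, we get $|G_j|=1$. The summand of the chain matroid on $C_j\setminus C_{j-1}=G_j$ therefore has only one base, and $B\cap G_j$ does not depend on $B$.

Finally,
$$T_i=C_{k-1}\cup(D-v)\cup G_{k+1}\cup\dots\cup G_i,$$
and $B\cap C_{k-1}$ always spans $C_{k-1}$. Hence $\mathrm{cl}(B\cap T_i)$ depends only on $B\cap D$. □

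By Claim 1, imposing (B2) only removes bases from individual summands with at most three elements. We find the removed bases by enumeration. Every non-empty family of equal-sized subsets of a set with at most three elements is the family of bases of a matroid. Indeed, it has one member, or consists of singletons, or consists of complements of singletons. So either some summand loses all its bases, or we again obtain a direct sum of matroids. ∎

**Theorem 5.3.** *Consider a row of Table 1, and instances whose master order, given as part of the input, avoids the suborders in that row. For arbitrary edge weights, Algorithm 2 finds a minimum-weight strongly stable matching, or correctly reports that none exists, in polynomial time.*

*Proof.* By (1), the assumption on $Y$ in Lemma 5.2 holds. In row I, the order on $X$ is a weak order, so Lemma 5.2(a) applies to $\mathbf Q|X$. In the other rows, we work with each summand $\mathbf Q|X(h)$. Since $G$ is simple, $X(h)$ is isomorphic to a suborder of the master order. Cases (a), (b), and (c) apply to rows II, III, and IV, respectively. Correctness follows from Lemma 4.2. ∎

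## 6 HARDNESS

In this section, the master order $(R,\succ)$ is fixed, and the number of hospitals grows.

A *type* is a loopless matroid $\mathbf N$ on a finite set $U$ together with a map $\rho\colon U\to R$. We order $U$ by letting $u\succ v$ if $\rho(u)\succ\rho(v)$. A *copy* of the type is an isomorphic matroid on a set of edges, where the edge corresponding to $u$ is incident to $\rho(u)$. If $\rho$ is injective, we place these edges at one hospital. Otherwise, we use several hospitals to keep $G$ simple.

A type is *tame* if, for all $Y'\subseteq X'\subseteq U$, the family $\mathcal B(\mathbf N|X',Y')$ is empty or is the family of bases of a matroid. Let $\Gamma$ be a finite set of types. In a *$\Gamma$-instance*, $\mathbf Q$ is given as a direct sum of single edges and copies of restrictions of members of $\Gamma$.

We reduce from 3-dimensional matching, which is NP-complete [16]. We are given disjoint sets $V_1,V_2,V_3$ of size $n$ and a family $\mathcal T$ of triples, each with one point in each set. The question is whether some subfamily covers every point exactly once. Let $d(p)$ be the number of triples containing $p$. We may assume $d(p)\ge1$, and, by repeating triples, $d(p)\ge2$.

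**Lemma 6.1 (Gelfand, Goresky, MacPherson, and Serganova [7]).** *A non-empty family of equal-sized sets is the family of bases of a matroid if and only if $|B\triangle B'|=2$ whenever the incidence vectors $\chi_B,\chi_{B'}$ are adjacent vertices of the convex hull of the family.*

**Theorem 6.2.** *If every member of $\Gamma$ is tame, then the strongly stable matching problem for $\Gamma$-instances is solvable in polynomial time. Otherwise, it is NP-hard, even if every resident has a partition matroid and is indifferent among all incident edges.*

*Proof.* In the first case, Step 2 of Algorithm 2 can be carried out by enumeration in each summand.

In the second case, there are a restriction $\mathbf N$ of a member of $\Gamma$, with ground set $U$, and a set $Y_0\subseteq U$ such that $\mathcal F:=\mathcal B(\mathbf N,Y_0)$ is non-empty and is not a family of matroid bases. By Lemma 6.1, the convex hull of $\mathcal F$ has adjacent vertices $\chi_B,\chi_{B'}$ with $|B\triangle B'|\ge4$. Fix a surjection $\kappa\colon B\triangle B'\to\{1,2,3\}$.

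For each $t\in\mathcal T$, take a copy $\{u_t\mid u\in U\}$ of $\mathbf N$. The partition matroids of the residents have the following parts.

1. For $u\in B\triangle B'$ and $p\in V_{\kappa(u)}$, take the part $\{u_t\mid p\in t\}$. Its bound is $1$ if $u\in B$, and $d(p)-1$ if $u\in B'$.
2. For $u\in(B\cap B')\cup Y_0$ and each $t$, take the part $\{u_t\}$ with bound $1$.
3. For every other $u$ and each $t$, add a *dummy edge* $u'_t$ from $\rho(u)$ to a new hospital, as a separate summand of $\mathbf Q$. Take the part $\{u_t,u'_t\}$ with bound $1$.

All residents are indifferent, so Algorithm 1 gives $X=E$, $\mathbf P=\bigoplus_r\mathbf P_r|A_r$, and $Y(r)=E(r)\setminus\mathrm{cl}_{\mathbf P_r}(A_r)$. The set $A$ contains all dummy edges. By Lemma 3.2, it contains all copies of elements of $B\cup B'$. By (B2), it contains no copy of an element of $Y_0$. Hence $Y$ consists exactly of the copies of elements of $Y_0$.

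For $M\subseteq E$, define $M_t:=\{u\mid u_t\in M\}$. By Lemma 4.2, $M$ is a strongly stable matching if and only if the following hold:

- $M$ contains all dummy edges;
- $M_t\in\mathcal F$ for every $t$ (which gives $M\subseteq A$ by Lemma 3.2);
- $M$ attains the bound of every part, except the parts coming from $Y_0$, which it avoids.

For such an $M$, summing the bounds gives
$$\sum_{t\in\mathcal T}\chi_{M_t}=n\chi_B+(|\mathcal T|-n)\chi_{B'}.$$
So the average of the vectors $\chi_{M_t}$ lies on the segment between $\chi_B$ and $\chi_{B'}$. This segment is a face of the convex hull of $\mathcal F$. Therefore every $M_t$ is $B$ or $B'$. The parts of the first kind now say that the triples with $M_t=B$ cover each point exactly once.

Conversely, given an exact cover, take $B$ in its triples, $B'$ in the other triples, and all dummy edges. This set satisfies the three conditions. ∎

**Lemma 6.3.** *If the master order contains a suborder listed in a row of Table 1, then there is a type that is not tame and whose copies are permitted in that row.*

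*Proof.* In each case, we construct a family $\mathcal F=\mathcal B(\mathbf N,Y_0)$ that contains $\{1,2\}$ and $\{3,4\}$, and in which every member containing $2$ contains $1$. Then $1\in\{1,2\}$ cannot be exchanged for $3$ or $4$, so the base exchange axiom fails.

For 2+2 and 2+1+1, label the residents so that $1\succ2$ and each of $3,4$ is tied with both. Take capacity two and $Y_0=\emptyset$. Then $\mathcal F$ consists of the up-sets of size two, as required. For 2+1, use the same matroid, and map both $3$ and $4$ to the isolated resident. A copy is then a pair of hospitals with a common quota of two.

For fork+1, use the labels $1,3,4\succ y$. For diamond+1, use $3\succ1\succ y$ and $3\succ4\succ y$. In both cases, label the isolated resident $2$. Let $\mathbf N$ have rank two and parallel classes $\{1,y\}$, $\{2,3\}$, $\{4\}$, and put $Y_0=\{y\}$.

The set $\{3,4\}$ is an up-set and lies above $y$, so it belongs to $\mathcal F$. For $\{1,2\}$, the only relation that could violate (B1) is $3\succ1$, but the fundamental circuit of $3$ is $\{2,3\}$. Condition (B2) holds because $1$ spans $y$. Finally, let a member of $\mathcal F$ contain $2$. Since $2\not\succ y$, its other element must be above $y$ and span $y$ alone. That element is $1$. ∎

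**Theorem 6.4.** *Fix a row of Table 1 and a master order containing a suborder listed in that row. Deciding whether a strongly stable matching exists is NP-hard, even if all residents are indifferent and have partition matroids.*

*Proof.* Apply Theorem 6.2 to the type of Lemma 6.3. The dummy edges lead to hospitals of capacity one, which every row permits. ∎

## 7 BOUNDED DEMANDS

The reduction above uses a few residents with large demands. We now assume that the hospitals have capacities $q_h$ and that every $\mathbf P_r$ has rank at most $c$. The case $c=1$ is the hospitals/residents problem.

Call a base of $\mathbf P_r\langle A_r\rangle$ *allowed* if each of its edges $(r,h)$ is above every edge of $Y(h)$.

**Lemma 7.1.** *A set $M$ is a strongly stable matching if and only if every $M(r)$ is an allowed base and every $M(h)$ is an up-set of $X(h)$ of size $\min\{q_h,|X(h)|\}$.*

*Proof.* In a uniform matroid, (B1) says that the base is an up-set, and (B2) says that it lies above all of $Y$. Apply Lemma 4.2. ∎

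**Theorem 7.2.** *Under the assumptions of this section, suppose that the master order is an interval order of overlap $\delta$. Then the strongly stable matching problem is solvable in time $|E|^{2c\delta}$ times a polynomial.*

*Proof.* Use the sets $T_i,Z_i,L_i$ of the master order. Write $F(h,R')$ for the set of edges of $F$ between $h$ and $R'\subseteq R$. We claim that, for $M\subseteq X$, the condition on $M(h)$ in Lemma 7.1 is equivalent to
$$|M(h,T_i)|=\min\{|X(h,T_i)|,\ q_h-|M(h,Z_i)|\}\qquad(0\le i\le m).\tag{3}$$

Suppose that the condition holds. The left side of (3) is at most both terms. If it is less than the first, then $M$ misses an edge of $X(h,T_i)$. So $M(h)$ has $q_h$ edges and none of them goes to $L_i$, which gives equality with the second term.

Conversely, (3) for $i=m$ gives the required size. Suppose that $e\in X(h)\setminus M$ is above $f\in M(h)$. Choose $i$ with $e\in X(h,T_i)$ and $f\in M(h,L_i)$. Then (3) gives $|M(h,T_i\cup Z_i)|=q_h$, which leaves no room for $f$. This proves the claim.

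A *state at $i$* assigns an allowed base to each resident of $Z_i$. There are at most $|E|^{c\delta}$ states at $i$. A state $\sigma$ determines the right side of (3), which we denote by $\varphi_\sigma(h)$. Draw an arc from a state $\sigma$ at $i-1$ to a state $\tau$ at $i$ if the following hold.

- The two states agree on $Z_{i-1}\cap Z_i$.
- The residents of $T_i\setminus T_{i-1}$ can choose allowed bases, agreeing with $\sigma$ on $Z_{i-1}$, that give each hospital $h$ exactly $\varphi_\tau(h)-\varphi_\sigma(h)$ edges.

The allowed bases of a resident, if any exist, are the bases of a restriction of $\mathbf P_r\langle A_r\rangle$. So the second condition can be tested by matroid intersection with a partition matroid.

By (3), a strongly stable matching gives a path from the unique state at $0$ to the unique state at $m$. Conversely, the choices along such a path give each resident one allowed base, and the differences telescope to (3). It therefore suffices to search for a path. ∎

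Call an instance *balanced* if every resident has rank one and is indifferent, $\sum_hq_h=|R|$, and every edge at a hospital $h$ has fewer than $q_h$ edges of $E(h)$ above it.

**Lemma 7.3.** *In a balanced instance, a matching is strongly stable if and only if it matches every resident and every $M(h)$ is an up-set of $E(h)$ of size $q_h$.*

*Proof.* Algorithm 1 gives $A=X=E$ and $Y=\emptyset$. Matching every resident fills every hospital. Apply Lemma 7.1. ∎

**Theorem 7.4.** *For hospital capacities and $c=1$, deciding whether a strongly stable matching exists is*

- *(a) NP-complete if residents have scores in $\{0,1,2\}$ and $r\succ s$ means that the score of $r$ exceeds that of $s$ by more than one;*
- *(b) NP-complete for master orders of overlap at most two;*
- *(c) W[1]-hard for interval master orders, parameterized by the overlap.*

*Proof.* Strong stability can be checked in polynomial time. All instances below are balanced, so Lemma 7.3 applies.

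For (a) and (b), we again use 3-dimensional matching. For each triple $t$, create residents $1_t,2_t,3_t,4_t$ and a hospital $h_t$ of capacity two adjacent to them. For each $p\in V_j$, create a hospital adjacent to all $j_t$ with $p\in t$. Its capacity is $d(p)-1$ if $j\in\{1,2\}$, and $1$ if $j=3$. One more hospital, of capacity $n$, is adjacent to all $4_t$. The total capacity is $4|\mathcal T|$.

For (a), give $1_t,2_t,3_t,4_t$ the scores $2,0,1,1$. For (b), put all residents $1_t,3_t$ above all residents $2_{t'},4_{t'}$, except that $1_t$ is tied with $4_t$ and $3_t$ with $2_t$. Each resident is tied with only one resident of the other level, so the overlap is at most two.

In a strongly stable matching, exactly $n$ hospitals $h_t$ hold $1_t$, and exactly $n$ hold $2_t$. Since $1_t\succ2_t$, these are the same hospitals. Every other $h_t$ holds $3_t$ and $4_t$. The capacities at the points then show that these $n$ triples form an exact cover. Conversely, $\{1_t,2_t\}$ and $\{3_t,4_t\}$ are up-sets at $h_t$, so every exact cover gives a strongly stable matching.

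For (c), we reduce from Multicolored Clique, which is W[1]-hard [4]. The input is a graph whose vertices form $k\ge2$ independent classes, and we seek a clique with one vertex in each class. We may assume that every two classes are joined by an edge. Number the vertices consecutively, class by class. Create hospitals $g_v$ and $g'_v$ of capacities $k$ and $1$ for each vertex $v$, and a hospital $h_e$ of capacity two for each edge $e$. The residents are as follows.

| Residents | Interval | Adjacent hospitals |
|---|---|---|
| $a_v$, for each vertex $v$ | $\{2v\}$ | $g_v,\ g'_v$ |
| $x_{e,v}$, for each end $v$ of each edge $e$ | $\{2v+1\}$ | $g_v,\ h_e$ |
| $k$ *fillers*, for each $v,v+1$ in one class | $[2v,2v+3]$ | $g_v,\ g_{v+1}$ |
| one *selector* per class | whole line | all $g'_v$ of the class |
| two *selectors* per pair of classes | whole line | all $h_e$ between these classes |

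If the graph has $N$ vertices and $N'$ edges, then both the total capacity and the number of residents are $(k+1)N+2N'$. Within a hospital, the only relations are $a_v\succ x_{e,v}$ at $g_v$, and $x_{e,v}\succ x_{e,w}$ at $h_e$ for $e=vw$ with $v<w$.

Let $r\succ s$, and let $j$ be the right end of the interval of $r$. A resident tied with both has an interval containing $[j,j+1]$. This holds for the $k^2$ selectors and at most $2k$ fillers, so the overlap is at most $k^2+2k$.

Suppose that $v_1,\dots,v_k$ is a clique. Send $a_{v_i}$, and the $k-1$ residents $x_{e,v_i}$ belonging to clique edges, to $g_{v_i}$. Send the other residents $a_v$ and $x_{e,v}$ to $g'_v$ and $h_e$. The selectors take the remaining places in the hospitals $g'_v$ and $h_e$. In class $i$, send the fillers of $v,v+1$ to $g_v$ if $v<v_i$, and to $g_{v+1}$ otherwise. This matching is strongly stable.

Conversely, take a strongly stable matching, and call $x_{e,v}$ *released* if it is at $g_v$. The selector of class $i$ occupies some $g'_{v_i}$. Every other $g'_v$ of the class holds $a_v$, and $a_{v_i}$ is at $g_{v_i}$. The fillers leave $k$ places in the hospitals $g_v$ of the class, so the class has exactly $k-1$ released residents. By the up-set condition, they are all at $g_{v_i}$.

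For classes $i<j$, the two selectors force exactly two released residents on the edges between these classes. If $x_{e,v}$ is released and $v$ is in class $i$, then the up-set condition at $h_e$ also releases the other end of $e$. So this pair of classes contributes at most one released resident to class $i$. If it contributes one, then it contributes exactly one to class $j$, and $v_iv_j$ is an edge.

Now use induction on $i$. Class $i$ receives exactly $i-1$ released residents from its pairs with earlier classes. It must therefore receive one from each of its $k-i$ pairs with later classes. Hence $v_1,\dots,v_k$ is a clique. ∎

By Theorem 5.3, the bound two in (b) is best possible unless P = NP. Part (b) also shows that, unless P = NP, Theorem 7.2 does not extend from interval orders to all partial orders.

## 8 CONCLUSION

We have determined, for four classes of hospital constraints, which partially ordered master lists keep strong stability tractable when residents have weak orders and matroids. The argument rests on Lemma 4.2: under a master order, one scan fixes the edges that the residents want in every strongly stable matching. This scan is unavailable when each hospital has its own partial order. We leave open which finite sets of hospital types are tractable in that setting.
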